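# Matching non-Gaussian perturbation models with Gaussian perturbations and latent variables

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes guarantees for structured prediction add noise to the parameters of a decoder and pay a Kullback–Leibler (KL) divergence for it. Bello and Honorio [2] analyze latent variable decoders under Gaussian noise. We ask how much this choice of noise loses. Suppose that another noise law attains some Gibbs decoder distortion at KL cost $K$. At what cost can a Gaussian model, with its own features and latent space, attain that distortion up to a constant factor and a small additive error?

We show that the worst-case answer is $\Theta(K)$ for a class that includes Laplace, logistic and Cauchy noise, $\Theta(K\log K)$ for Gumbel noise, and $\Theta(K^2)$ for exponential noise. The upper bounds do not depend on the dimension or on the number of outputs. Latent variables are essential: without them, the cost of matching Cauchy noise is at least exponential in $K$.

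## 1 Introduction

A structured predictor scores the feasible outputs of an input and returns the best one. In many applications the score also involves an unobserved structure, such as an alignment or a pose, which is maximized out [19]. Perturbing the parameters makes the predictor random, and PAC-Bayes theory then bounds its expected distortion.

Gaussian noise is the usual choice. McAllester [13] used it to derive bounds for structured prediction, and McAllester and Keshet [14] and Bello and Honorio [2] treated latent variables. Other noise laws are also in use. Perturb-and-MAP models rely on Gumbel noise [18], and Hazan et al. [7] give PAC-Bayes bounds for more general posteriors. Non-Gaussian perturbations are listed as future work in [2].

These works analyze a given model under a given noise. They do not say whether changing the noise achieves anything that changing the features and the latent space could not. Known limitations of PAC-Bayes, such as that of Livni and Moran [10], apply to all priors and so do not compare them.

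The closest comparison that we know of comes from communication complexity. Canonne et al. [3] replace perfectly shared randomness by correlated Gaussians at an exponential cost, and show that this cost is unavoidable in general. For the standard noise laws, we find much smaller costs, and they differ from one law to another.

**Contributions.** We determine the worst-case KL cost of a Gaussian latent variable model that matches a given model of KL cost $K$.

| Noise of the given model | Gaussian cost |
|---|---|
| Laplace, logistic, generalized Gaussian, Cauchy, Student | $\Theta(K)$ |
| Gumbel | $\Theta(K\log K)$ |
| Exponential | $\Theta(K^2)$ |

The upper bounds hold even if the given decoder is an arbitrary measurable function of its parameters. The lower bounds use a decoder that only compares two maxima, and they hold against arbitrary measurable Gaussian decoders. If the Gaussian parameter may also depend on the data distribution, the first and third rows are unchanged, and our lower bound in the second loses a factor of $\log\log K$.

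The results are statistical. The latent spaces that we construct are finite but can be very large, and we make no claim about efficient inference.

## 2 Background

We follow the setting of [2]. Each input $x$ in a countable set $\mathcal X$ has a finite set $\mathcal Y_x$ of outputs and a finite set $\mathcal H_x$ of latent values. Given features $\Phi(x,y,h)\in\mathbb R^\ell$, the decoder is

$$f_w(x)=\operatorname*{argmax}_{y\in\mathcal Y_x}\ \max_{h\in\mathcal H_x}\ \Phi(x,y,h)\cdot w,$$

with ties broken by a fixed rule. We consider the following distortions, which include all the examples in [2].

**Assumption 1 (Squared Euclidean distortion).** There is a map $\iota$ from outputs to a Hilbert space such that $d(y,y')=\|\iota(y)-\iota(y')\|^2\le1$.

**Perturbation models.** Let $p$ be a probability density on $\mathbb R$. Write $p_t=p(\cdot-t)$ and $\kappa(t)=\mathrm{KL}(p_t\|p)$. A *$p$-model* is a decoder whose parameter is perturbed by $\xi\sim p^{\otimes\ell}$. The Gibbs decoder distortion and the cost of $w$ are

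$$L(w;x,y)=\mathbb E\,d(y,f_{w+\xi}(x)),\qquad \mathrm{KL}(w)=\sum_{i=1}^{\ell}\kappa(w_i).$$

Here $y\in\mathcal Y_x$, and $L(w,D)$ denotes the average over $(x,y)\sim D$. If $\hat D$ is the empirical distribution of $n$ samples, the PAC-Bayes theorem [13] gives, with probability at least $1-\delta$ and for all $w$,

$$L(w,D)\le L(w,\hat D)+\sqrt{\frac{\mathrm{KL}(w)+\log(2n/\delta)}{2(n-1)}}.\tag{1}$$

A *Gaussian model* has standard normal noise. We denote its parameter by $v$ and its distortion by $L'$. Its cost is $\|v\|^2/2$. In the notation of [2], $v=\alpha w$, and the margin bounds there are relaxations of (1). We compare models through (1) itself.

**The Gaussian cost of a noise law.** Let $K\ge1$ and $0<\varepsilon\le1/4$. Define $G_p(K,\varepsilon)$ as the infimum of the numbers $G$ with the following property. For every $p$-model and every distortion fulfilling Assumption 1, there is a Gaussian model on the same inputs and outputs in which each $w$ with $\mathrm{KL}(w)\le K$ has a counterpart $v$ satisfying

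$$\|v\|^2/2\le G,\qquad L'(v;x,y)\le4L(w;x,y)+\varepsilon\quad\text{for all }(x,y).\tag{2}$$

The Gaussian model may have its own dimension, features and latent spaces. These cannot depend on $w$.

Define $G_p^*(K,\varepsilon)$ in the same way, except that $v$ may depend on both $w$ and a distribution $D$, and only $L'(v,D)\le4L(w,D)+\varepsilon$ is required. Clearly $G_p^*\le G_p$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 3 Upper bounds on the Gaussian cost

The next assumption describes the noise laws that are matched at linear cost.

**Assumption 2 (Regular noise).** There are a function $\nu>0$ with $\int p^2/\nu<\infty$, a constant $C$, and an even function $b$, nondecreasing on $[0,\infty)$, with $b(t)\ge2\log(2+|t|)$ and $b(2t)\le Cb(t)$, such that:

1. $\nu\le e^{b(t)}p_t$ for every $t$;
2. $\int(p_t-p)^2/\nu\le Ct^2$ for $|t|\le1$;
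3. $t^2\le C\kappa(t)$ for $|t|\le1$, and $b(t)\le C\kappa(t)$ for $|t|\ge1$.

Section 5 verifies it for the laws in the first row of the table.

**Theorem 1.** *Let $K\ge1$ and $0<\varepsilon\le1/4$.*

*(i) If $p$ fulfills Assumption 2, then $G_p(K,\varepsilon)\le C_pK$, where $C_p$ depends only on $p$. Moreover, the counterpart in (2) can be chosen with $\|v\|^2\le C_p(1+\mathrm{KL}(w))$.*

*(ii) For Gumbel noise, $p(z)=\exp(-z-e^{-z})$, we have $G_p(K,\varepsilon)\le CK\log(K/\varepsilon)$.*

*(iii) For exponential noise, $p(z)=e^{-z}\mathbf 1[z\ge0]$, we have $G_p(K,\varepsilon)\le CK^2/\varepsilon$.*

All proofs are collected in Appendix A.

One might try to convert a Gaussian observation into an approximate sample of $p_t$, but the errors would accumulate over the coordinates. We instead convert it into a *signed* measure that estimates every expectation without bias, and with no more variance than a true sample. This property passes to products without loss. Latent variables then turn the resulting estimator into a linear decoder.

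Several ingredients have precedents. Representing a density in Gaussian white noise is familiar from asymptotic equivalence [16], and signed kernels appear in reductions between statistical models [11]. The variance comparison is related to the $\chi^2$ characterization of less noisy channels [12].

**Remark 1.** Apply part (i) with $K=n$ and $\varepsilon=1/n$. We obtain one Gaussian model, fixed before seeing the data, whose optimized bound (1) is at most a constant times that of the given model on every sample. Thus a regular noise law improves this bound by at most a constant factor beyond what a change of features and latent space can do.

## 4 Lower bounds on the Gaussian cost

Both superlinear rates in Theorem 1 are necessary.

**Theorem 2.** *For Gumbel noise, all $0<\varepsilon\le1/4$ and all sufficiently large $K$,*

$$G_p(K,\varepsilon)\ge cK\log K,\qquad G_p^*(K,\varepsilon)\ge c\,\frac{K\log K}{\log\log K}.$$

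The task behind this theorem is to decide whether the input is contained in a stored set. The left tail of Gumbel noise is so light that a constant shift per stored element reveals a few missing elements. A Ramsey argument reduces every Gaussian model for this task to sparse normal mean detection [4, 8], where the same sensitivity has a logarithmic cost per element. Ramsey arguments were used for a different PAC-Bayes lower bound in [10].

**Theorem 3.** *For exponential noise, all $0<\varepsilon\le1/4$ and all sufficiently large $K$,*

$$G_p(K,\varepsilon)\ge G_p^*(K,\varepsilon)\ge cK^2.$$

Here the task is to decide whether two large sets are almost disjoint or share about a $1/K$ fraction of their elements. The edge of the exponential density lets the decoder find a common element. A Gaussian model must in effect estimate a correlation to accuracy $1/K$.

Our proof follows Canonne et al. [3] in setting aside influential coordinates and applying an invariance argument [15]. Its last step adapts the correlation estimation bound of Hadar et al. [6].

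**Remark 2.** The two theorems have different causes. Gumbel noise gains from a few large shifts, and exponential noise gains from many small ones. In both cases the lower bound ignores the form of the Gaussian decoder, so no latent space removes the gap.

## 5 Examples

**Examples for Assumption 1.** The Hamming distance between binary vectors equals their squared Euclidean distance. Hence Assumption 1 covers the normalized number of differing edges in trees or graphs, and of differing elements in sets. One-hot encodings give the $0/1$ distortion and the fraction of differing positions in permutations.

**Examples for Assumption 2.** The assumption allows both light and heavy tails.

**Claim 1 (Symmetric log-concave noise).** *Let $p\propto e^{-V}$, where $V:\mathbb R\to[0,\infty)$ is even and convex and $V(2z)\le C(1+V(z))$. Then $p$ fulfills Assumption 2. This includes the Laplace and logistic laws, and $p\propto e^{-|z|^q}$ for every $q\ge1$.*

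**Claim 2 (Student noise).** *For every $a>1/2$, the density $p\propto(1+z^2)^{-a}$ fulfills Assumption 2. The case $a=1$ is the Cauchy law.*

**Examples for the sharpness of Theorem 1(i).** The linear rate cannot be improved, and it requires latent variables.

**Claim 3 (Linear cost is necessary).** *Under Assumption 2, $G_p^*(K,\varepsilon)\ge c_pK$ for all sufficiently large $K$.*

**Claim 4 (Latent variables are necessary).** *For $j\in[N]$, let $D_j$ draw $x$ uniformly from $\{\pm1\}^N$ and set $y=x_j$. Use the $0/1$ distortion.*

*A single model without latent variables attains distortion at most $0.01$ on each $D_j$, at cost $O(\log N)$ under Cauchy noise and $O(\sqrt N)$ under Laplace noise. Any Gaussian model without latent variables needs cost $\Omega(N)$, for some $j$, to attain distortion $0.3$.*

**Future directions.** For Gumbel noise, we have determined the order of $G_p$ but have located $G_p^*$ only within a factor of $\log\log K$. It also remains open whether Theorem 1 has a version that preserves efficient inference, and whether it extends to distortions that violate Assumption 1.

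---

# Supplementary material

## A Detailed proofs

Auxiliary symbols are local to each subsection. Write $\mathcal N(v)$ for the Gaussian law with mean $v$ and identity covariance. We use the standard facts $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and

$$\mathrm{TV}(\mathcal N(v),\mathcal N(v'))\le\tfrac12\|v-v'\|,\qquad \chi^2\big(\mathbb E_r\,\mathcal N(v+r)\,\big\|\,\mathcal N(v)\big)=\mathbb E\,e^{\langle r,r'\rangle}-1,\tag{3}$$

where $r'$ is an independent copy of $r$.

### A.1 Proof of Theorem 1

Let $(q_\theta)_{\theta\in\Theta}$ be a finite family of probability densities. We say that vectors $\psi(\theta)$ in a Euclidean space *dominate* this family if there are signed densities

$$\sigma_z=\sum_\theta\alpha_\theta(z)q_\theta,\qquad \sum_\theta\alpha_\theta(z)=1,$$

with measurable real coefficients, such that for every $\theta$ and every bounded measurable $\varphi$,

$$\mathbb E_{Z\sim\mathcal N(\psi(\theta))}\Big(\int\varphi\,\sigma_Z\Big)^2\le\int\varphi^2q_\theta.\tag{4}$$

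The first lemma constructs such vectors.

**Lemma 1.** *Partition $\Theta$ into nonempty cells $\Theta_0,\dots,\Theta_m$, and let $p$ be one of the densities in cell $0$. Let $\nu_0,\dots,\nu_m$ be nonnegative functions. Let $A\ge1$ and $0=b_0\le\dots\le b_m$ satisfy $\sum_je^{-b_j}\le A$. Suppose that for all $J$, all $\theta\in\Theta_J$ and all $j\ne J$,*

$$\text{(a) }\ \nu_J\le q_\theta,\qquad \text{(b) }\ \nu_j\le Ae^{b_j+b_J}q_\theta,\qquad \text{(c) }\ \int q_\theta^2/\nu_J\le A.$$

*Then the family is dominated by vectors satisfying*

$$\|\psi(\theta)\|^2=4\int\frac{(q_\theta-p)^2}{\nu_0}\quad(\theta\in\Theta_0),\qquad \|\psi(\theta)\|^2\le C(A+b_J)\quad(\theta\in\Theta_J,\ J\ge1),$$

*where $C$ is absolute.*

*Proof.* Choose a density $\bar q_j$ from each cell, with $\bar q_0=p$. Let $V_j\subseteq L^2(\nu_j)$ be the span of the functions $u_\theta=(q_\theta-\bar q_j)/\nu_j$ for $\theta\in\Theta_j$. By (c), $\|u_\theta\|^2\le2A$.

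We work in $V_0\oplus\dots\oplus V_m\oplus\mathbb R^m$ and write $Z=(Z_0,\dots,Z_m,\zeta_1,\dots,\zeta_m)$. Set

$$\delta=\frac1{8A^2},\qquad B_j^2=32b_j+8\log(4/\delta^2).$$

For $\theta\in\Theta_J$, let $\psi(\theta)$ have component $2u_\theta$ in $V_J$ and, if $J\ge1$, component $B_J$ in the coordinate $\zeta_J$. All other components are zero. The stated bounds on the norm follow.

*Estimating within a cell.* Define

$$\xi_j=\int\varphi\,\bar q_j+\tfrac12\int\varphi\,Z_j\nu_j.$$

The function $Z_j\nu_j$ is a linear combination of differences $q_\theta-\bar q_j$. Thus $\xi_j$ integrates $\varphi$ against an affine combination of the $q_\theta$. Under $\theta\in\Theta_J$,

$$\mathbb E\xi_J=\int\varphi q_\theta,\qquad \mathbb E\xi_j=\int\varphi\bar q_j\ \ (j\ne J),\qquad \operatorname{Var}\xi_j\le\tfrac14\int\varphi^2\nu_j\ \ \text{(all } j).$$

*Estimating the cell.* For $j\ge1$, let $\pi_j\le e^{-B_j^2/8}$ be the probability that a standard normal variable exceeds $B_j/2$. Put

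$$\beta_j=\frac{\mathbf 1[\zeta_j>B_j/2]-\pi_j}{1-2\pi_j}.$$

These variables are independent and have means $\mathbf 1[j=J]$. Their variances satisfy

$$s_j=\frac{\pi_j(1-\pi_j)}{(1-2\pi_j)^2}\le4\pi_j\le\delta^2e^{-4b_j}.$$

In particular, $\prod_j(1+s_j)\le e^{\delta^2A}\le2$.

Let $\beta_0=1$ and $\eta_j=\beta_j\prod_{i>j}(1-\beta_i)$. The sum $\sum_j\eta_j$ telescopes to $1$. If $j\ne J$, the factor of $\eta_j$ with index $\max(j,J)$ has mean zero. Therefore

$$\mathbb E\eta_j=\mathbf 1[j=J],\qquad \mathbb E\eta_J^2\le2,\qquad \mathbb E\eta_j^2\le2s_{\max(j,J)}\quad(j\ne J).$$

*Combining the estimates.* Define $\sigma_Z$ by $\int\varphi\,\sigma_Z=\sum_j\eta_j\xi_j$. It has the required form. The $\eta_j$ are independent of the $\xi_j$, so this estimate is unbiased. It also reproduces constants exactly. Hence it suffices to bound its second moment by $1$ when $\int\varphi q_\theta=0$ and $\int\varphi^2q_\theta\le1$.

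By (a), $\mathbb E\xi_J^2\le1/4$. For $j\ne J$, Cauchy–Schwarz, (c) and (b) give

$$\mathbb E\xi_j^2\le(A+\tfrac14)\int\varphi^2\nu_j\le2A^2e^{2b_{\max(j,J)}}.$$

By the triangle inequality in $L^2$,

$$\Big\|\sum_j\eta_j\xi_j\Big\|_2\le\frac1{\sqrt2}+2A\delta\sum_{j\ne J}e^{-b_{\max(j,J)}}\le\frac1{\sqrt2}+2A^2\delta<1.\qquad\square$$

The second lemma is where latent variables are used.

**Lemma 2.** *For every finite $V\subset\mathbb R^m$ and $\varepsilon>0$ there is an $m'$ with the following property. For every finite $\mathcal Y_x$ and measurable $F:\mathbb R^m\to\mathcal Y_x$, there are a finite $\mathcal H_x$ and nonzero features $\Phi(x,y,h)\in\mathbb R^{m+m'}$ of norm at most $1$ such that, for every $v\in V$ and $(Z,Z')\sim\mathcal N((v,0))$, the laws of $f_{(Z,Z')}(x)$ and $F(Z)$ are within total variation $\varepsilon$.*

*Proof.* The factor $\sqrt{m'}/\|Z'\|$ is independent of $Z$ and tends to $1$ in probability. For large $m'$, the law of $\hat Z=\sqrt{m'}Z/\|Z'\|$ is therefore within $\varepsilon/2$ of that of $Z$, for every $v\in V$.

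The value $F(\hat Z)$ depends only on the direction of $(Z,Z')$, so it partitions the unit sphere up to a null set. By inner regularity, choose a compact subset $C_y$ of the part labeled $y$, such that the direction lies in $\bigcup_yC_y$ with probability at least $1-\varepsilon/2$ for every $v\in V$.

Let $0<\rho<1$ be smaller than all distances between different sets $C_y$. As features of $y$, use a finite $\rho$-net contained in $C_y$. Pad these lists with vectors of norm $1/2$ until they have a common positive length.

For a direction in $C_y$, every nearest net point belongs to $C_y$. Such a point has the largest inner product with the direction, and this inner product exceeds $1/2$. The decoder thus returns $y$. $\square$

*Proof of Theorem 1.* In all three cases the set $\{w:\mathrm{KL}(w)\le K\}$ is bounded. Translation is continuous in $L^1$, so each sublevel set of $\mathrm{KL}$ has a finite net in total variation. Take the union of such nets for the levels $1,2,\dots,\lfloor K\rfloor,K$. This gives a finite set $W$ in which each $w$ of cost at most $K$ has a representative $\bar w$ with

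$$\mathrm{TV}\Big(\bigotimes_ip_{w_i},\bigotimes_ip_{\bar w_i}\Big)\le\varepsilon/16,\qquad \mathrm{KL}(\bar w)\le\min\{K,\mathrm{KL}(w)+1\}.$$

Let $\Theta$ consist of $0$ and all coordinates of points of $W$. We will construct densities $(q_t)_{t\in\Theta}$ and dominating vectors such that

$$\sum_i\mathrm{TV}(q_{\bar w_i},p_{\bar w_i})\le\varepsilon/16\quad(\bar w\in W),\qquad \|\psi(t)\|^2\le R\,\kappa(t).\tag{5}$$

Here $R$ is $C_p$, $C\log(K/\varepsilon)$ or $CK/\varepsilon$ in the respective cases. When applying Lemma 1, we discard empty cells and order the others by $b_j$.

**Regular noise.** Take $q_t=p_t$, and assign $t$ to the integer obtained by rounding it toward zero. Put

$$\nu_j=e^{-b(1)}\nu(\cdot-j),\qquad b_0=0,\qquad b_j=b(3j)\quad(j\ne0).$$

Part 1 of Assumption 2 gives $\nu(\cdot-j)\le e^{b(t-j)}p_t$. This proves (a). It also proves (b), because $|t-j|\le3\max(|j|,|J|)$ when $t$ lies in cell $J\ne j$.

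Part 2 and $\int p^2/\nu<\infty$ give (c) with $A$ depending only on $p$. The lower bound on $b$ bounds $\sum_je^{-b_j}$ by a constant. Lemma 1 yields $\|\psi(t)\|^2\le Ct^2$ for $|t|<1$ and $\|\psi(t)\|^2\le Cb(t)$ otherwise. Part 3 gives (5).

**Gumbel noise.** After the change of variable $u=e^{-z}$, the law $p_t$ is exponential with rate $e^t$, and $\kappa(t)=t+e^{-t}-1$. Assign $t$ to the integer $j$ obtained by rounding $4t$ toward zero. Put

$$r_j=e^{j/4},\qquad \mu_j(u)=0.7\,r_je^{-1.3r_ju}\quad(u\ge0).$$

In cell $j$ we have $0.77<e^t/r_j<1.29$. Hence $\mu_j\le p_t$ and $\int p_t^2/\mu_j\le10$.

In cell $0$, take $q_t=p_t$, $\nu_0=\mu_0$ and $b_0=0$. Since $\partial_tp_t=(1-e^tu)p_t$, we have $\int(p_t-p)^2/\mu_0\le Ct^2\le C\kappa(t)$ there.

For the other cells, let $0<\delta\le1/4$ and $\lambda=\log(1/\delta)$. The interval $I_j=[0,2\lambda/r_j]$ has $p_t$-probability at least $1-\delta$. Define

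$$q_t=(1-\delta)\,p_t(\cdot\mid I_j)+\delta p,\qquad \nu_j=\tfrac12\mu_j\mathbf 1_{I_j}+\delta\mu_0,\qquad b_j=\frac{|j|}4+\lambda+\frac{3\lambda}{r_j}.$$

Condition (a) is immediate. The inequality $(a_1+a_2)^2/(d_1+d_2)\le a_1^2/d_1+a_2^2/d_2$ gives (c) with $A=30$. Also $\sum_je^{-b_j}\le9$.

On $I_j$ we have $\mu_j/\mu_0\le r_je^{2.6\lambda/r_j}$, so $\nu_j\le e^{b_j}\mu_0$ everywhere. Moreover, $\mu_0\le e^{b_J}q_t$ for $t$ in any cell $J$. This proves (b).

Outside cell $0$, we have $\kappa(t)\ge c(1+|t|+e^{-t})$. Thus $\|\psi(t)\|^2\le C\lambda\kappa(t)$, and each $\bar w$ has at most $CK$ coordinates outside cell $0$. Each of these contributes at most $2\delta$ in total variation. Taking $\delta=c\varepsilon/K$ proves (5).

**Exponential noise.** Here $\kappa(t)=t$ for $t\ge0$, and $\kappa(t)=\infty$ otherwise. Assign $t$ to cell $j=\lfloor t\rfloor$. Set $\delta=\varepsilon/(32K)$ and

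$$q_t=(1-2\delta)p_t+\delta p_j+\delta p,\qquad \nu_j=\delta(p_j+p),\qquad b_j=j,\qquad A=e/\delta.$$

Then $q_0=p$ and $\mathrm{TV}(q_t,p_t)\le2\delta t$. Condition (a) is immediate. Condition (b) follows from $p_j\le e^jp$ and $\delta p\le q_t$. Condition (c) follows from $q_t\le e(p_j+p)$ in cell $j$.

In cell $0$,

$$\int(q_t-p)^2/\nu_0\le\frac{e^t-1}{2\delta}\le\frac t\delta.$$

In the other cells, $A+b_j\le Ct/\delta$. This proves (5).

**The decoder.** Let $v=(\psi(\bar w_1),\dots,\psi(\bar w_\ell))$, so that $\|v\|^2\le R\,\mathrm{KL}(\bar w)$. For $z=(z_1,\dots,z_\ell)$, define

$$\hat\iota_x(z)=\int\iota(f_\omega(x))\prod_{i=1}^\ell\sigma_{z_i}(\omega_i)\,d\omega.$$

This function does not depend on $w$. By Fubini's theorem, we can apply (4) to one coordinate at a time, so (4) holds for the product. Apply it to each component of $\iota(f_\omega(x))-\iota(y)$ and sum. Since the signed product density has total mass one,

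$$\mathbb E_{Z\sim\mathcal N(v)}\|\hat\iota_x(Z)-\iota(y)\|^2\le\mathbb E_{\omega\sim\otimes_iq_{\bar w_i}}d(y,f_\omega(x))\le L(w;x,y)+\varepsilon/8.$$

Let $F_x(z)\in\mathcal Y_x$ be an output whose embedding is nearest to $\hat\iota_x(z)$. For every $y\in\mathcal Y_x$,

$$\|\iota(F_x(z))-\iota(y)\|\le2\|\hat\iota_x(z)-\iota(y)\|.$$

Thus $F_x$ has distortion at most $4L(w;x,y)+\varepsilon/2$. Lemma 2, with accuracy $\varepsilon/2$, replaces all the $F_x$ by a latent variable decoder of a common dimension. It does not change $\|v\|$. $\square$

### A.2 Proof of Theorem 2

Both lower bounds use outputs $\pm1$, the $0/1$ distortion, and the following *comparison decoder*. The input specifies a set $I_x$ of coordinates, and there is a fixed disjoint set $I_0$ of reference coordinates. The output $-1$ has features $-e_i$ for $i\in I_x$, and the output $+1$ has features $-e_i$ for $i\in I_0$. Features are repeated to obtain a common latent set.

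The decoder returns $-1$ exactly when the smallest perturbed coordinate in $I_x\cup I_0$ lies in $I_x$. If $I_x$ is empty, $+1$ is the only feasible output.

We also use the following form of the minimax theorem.

**Lemma 3.** *Let $\mathcal E$ be a finite set of examples. Suppose that for every distribution $D$ on $\mathcal E$, some $v$ with $\|v\|\le B$ has $L'(v,D)\le0.29$. Then there is a finitely supported distribution on such vectors whose average distortion is at most $0.3$ on every example in $\mathcal E$.*

*Proof.* Otherwise, the convex hull of the distortion vectors in $\mathbb R^{\mathcal E}$ is disjoint from the open set of vectors with all coordinates below $0.3$. A separating functional has nonnegative coefficients. Normalizing it gives a $D$ with $L'(v,D)\ge0.3$ for every admissible $v$. $\square$

**The inclusion task.** Fix integers $k\ge n\ge s\ge1$ and $U$. A *target* is a string $c\in[U]^k$. An input is a pair $x=(S,u)$, where $S\subseteq[k]$ has size $n$ and $u\in[U]^S$. The set $\mathcal E_c$ contains $(x,+1)$ if $u=c_S$, and contains $(x,-1)$ if $u$ and $c_S$ differ in at least $s$ positions.

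The next lemma puts Gaussian models for this task in a canonical form.

**Lemma 4.** *Fix $k,n,s,M$ and $B$. Suppose that for every $U$ there are a Gaussian model and vectors $v_c^1,\dots,v_c^M$ of norm at most $B$, for each target $c$, whose average distortion is at most $1/3$ on every example in $\mathcal E_c$.*

*Then there are numbers $a_A^\mu\ge0$, indexed by $A\subseteq[k]$ and $\mu\in[M]$, with $\sum_Aa_A^\mu\le B^2$ and the following property. Put $z_S^\mu=\sum_{A\subseteq S}\sqrt{a_A^\mu}\,e_A$, where the $e_A$ are orthonormal. For every $S$ of size $n$ and every random $I\subseteq S$ with $|I|\ge s$,*

$$\frac1M\sum_\mu\mathrm{TV}\Big(\mathcal N(z_S^\mu),\ \mathbb E_I\,\mathcal N(z_{S\setminus I}^\mu)\Big)\ge\frac13.\tag{6}$$

*Proof.* Fix an input $x$, and let $\pi_\pm$ be distributions on targets $c$ for which $(x,\pm1)\in\mathcal E_c$. Using the decoder at $x$ as a test shows that

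$$\frac1M\sum_\mu\mathrm{TV}\Big(\mathbb E_{c\sim\pi_+}\mathcal N(v_c^\mu),\ \mathbb E_{c\sim\pi_-}\mathcal N(v_c^\mu)\Big)\ge\frac13.\tag{7}$$

The left side depends only on the Gram matrices $\Gamma^\mu(c,c')=\langle v_c^\mu,v_{c'}^\mu\rangle$. It is continuous in them, by (3) and continuity of the matrix square root. Hence the inequalities (7) pass to subgrids of $[U]^k$ and to limits.

*Dependence on order only.* The product Ramsey theorem [5] states the following. For given $k$, $U'$ and number of colors, and for large enough $U$, every coloring of $\binom{[U]}2^k$ is constant on some $\prod_i\binom{U_i}2$ with $|U_i|=U'$.

An element of $\binom{[U]}2^k$ is a box with $2^k$ ordered corners. Color it by the $M$ Gram matrices of its corners, rounded to precision $1/U'$. Pass to a monochromatic subgrid and discard the largest element of each $U_i$. Any two remaining targets are corners of a box of that color, with their equal coordinates at the lower ends. So $\Gamma^\mu(c,c')$ is determined, up to rounding, by the signs of the differences $c_i-c_i'$.

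There are finitely many sign patterns. Letting $U'\to\infty$ along a subsequence gives positive semidefinite kernels on $\mathbb N^k$ that depend only on these signs and satisfy (7) on every finite grid. From now on, $v_c^\mu$ denotes a realization of these limit kernels. We suppress $\mu$.

*Dependence on agreement only.* This step is the Hilbert space form of Ryll-Nardzewski's observation that spreadability implies exchangeability. Fix a position $i$ and all other positions of $c$ and $c'$. Set $c_i'=q+1$.

As $c_i$ varies, the vectors $v_c$ have equal norms and equal pairwise inner products. Their averages over $1\le c_i\le q$ and over $q+2\le c_i\le2q+1$ are therefore at distance at most $2B/\sqrt q$. Taking inner products with $v_{c'}$ and letting $q\to\infty$ shows that the cases $c_i<c_i'$ and $c_i>c_i'$ give the same value.

Thus the kernel depends only on the set of agreeing positions. By Möbius inversion,

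$$\Gamma(c,c')=\sum_{A\subseteq[k]}a_A\,\mathbf 1[c_A=c_A'],\qquad \sum_Aa_A\le B^2.$$

To see that $a_A\ge0$, set all positions outside $A$ to a common value $j$. Take the alternating sum of $v_c$ over $c_A\in\{1,2\}^A$, and average over $j\in[q]$. The resulting vector has squared norm

$$2^{|A|}\Big(a_A+\frac1q\sum_{A'\supsetneq A}a_{A'}\Big).$$

Letting $q\to\infty$ gives $a_A\ge0$. We may therefore take $v_c=\sum_A\sqrt{a_A}\,e_{A,c_A}$ with orthonormal vectors $e_{A,c_A}$. Write $e_A=e_{A,\mathbf 1}$.

*Averaging the remaining positions.* For $S'\subseteq[k]$, let $c^j$ equal $1$ on $S'$ and $j$ elsewhere, where $j=2,\dots,q+1$. Then $v_{c^j}=z_{S'}+r_j$, and the $r_j$ are mutually orthogonal with norms at most $B$. By (3), the uniform mixture of the laws $\mathcal N(v_{c^j})$ has $\chi^2$-divergence at most $e^{B^2}/q$ from $\mathcal N(z_{S'})$.

Apply (7) at $x=(S,\mathbf 1)$. Use $S'=S$ for $\pi_+$, and $S'=S\setminus I$ for $\pi_-$. Letting $q\to\infty$ gives (6). $\square$

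*Proof of Theorem 2.* Take $k=n^3$, with $n$ large.

**The Gumbel models.** Use the comparison decoder on the coordinates $[k]\times[U]$ together with the reference coordinates, and let $I_x=\{(i,u_i):i\in S\}$. The parameter of target $c$ is $\log\lambda$ at each coordinate $(i,c_i)$, and zero at the other non-reference coordinates.

For a perturbed coordinate $\omega_j$, the variable $E_j=e^{-\omega_j}$ is exponential with rate $e^{w_j}$. The decoder returns $-1$ exactly when $\max_{I_x}E_j>\max_{I_0}E_j$. We use two settings.

*(A)* Let $n=s^3$ and $\lambda=16$, with $m=\lceil\sqrt s\rceil$ unshifted reference coordinates. A negative example has at least $s$ unshifted coordinates in $I_x$, so its error is at most $m/(m+s)$. For a positive example, comparing both maxima with $\frac14\log s$ bounds the error by

$$(1-s^{-1/4})^m+ns^{-4}\le e^{-s^{1/4}}+1/s.$$

Both errors are at most $0.01$ for large $s$. The cost is at most $k\log16$.

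*(B)* Let $s=1$ and $\lambda=20000\log(200n)$, with one reference coordinate of rate $100$. The error on a negative example is at most $1/101$. For a positive example, comparing with $z=1/20000$ bounds the error by $100z+ne^{-\lambda z}=0.01$. The cost is $O(k\log\log k)$.

None of these bounds depends on $U$.

**The Gaussian models.** Put $B^2=(k\log n)/100$. We show that norm $B$ does not suffice for (2) in setting (A), nor for its distribution-dependent version in setting (B). Suppose otherwise, and note that $4(0.01)+\varepsilon\le0.29$.

In (A), Lemma 4 applies with $M=1$.

In (B), Lemma 3 gives a distribution on parameters for each target. The likelihood ratio of $\mathcal N(v)$ to $\mathcal N(0)$ has squared $L^2$ norm $e^{\|v\|^2}$. Sampling $M$ parameters therefore approximates the likelihood ratio of the mixture with expected squared $L^2$ error at most $e^{B^2}/M$. For $M=\lceil1000e^{B^2}\rceil$, some sample changes the mixture by less than $1/30$ in total variation. This $M$ is independent of $U$, so Lemma 4 applies again.

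Write $a_i=a_{\{i\}}$ and $h(S)=\sum_{A\subseteq S,\,|A|\ge2}a_A$. Removing the components with $|A|\ge2$ and using (3), we bound each total variation in (6) by

$$\sqrt{h(S)}+\mathrm{TV}\Big(\mathcal N(0),\ \mathbb E_I\,\mathcal N\big(-\textstyle\sum_{i\in I}\sqrt{a_i}\,e_i\big)\Big).\tag{8}$$

In (A), at least $k/2$ indices have $a_i\le(\log n)/50$. A uniform $n$-subset $S$ of these indices satisfies

$$\mathbb E\,h(S)\le B^2(2n/k)^2=o(1).$$

Fix such an $S$ with $h(S)=o(1)$. Split it into $s$ groups of size $s^2$, and form $I$ by choosing one index uniformly and independently from each group. By (3), the mixture in (8) has $\chi^2$-divergence at most

$$\big(1+n^{1/50}/s^2\big)^s-1=o(1).$$

This contradicts (6).

In (B), choose $S$ uniformly among all $n$-subsets, and let $I$ be a uniform singleton in $S$. For each $\mu$, we have $\mathbb E\sqrt{h(S)}\le Bn/k=o(1)$. At most $k/50$ indices have $a_i>\frac12\log n$. Replacing their shifts by zero changes the mixture in (8) by at most $1/50$ in expected total variation. The remaining mixture has $\chi^2$-divergence at most $n^{-1/2}$. The left side of (6) thus has expectation at most $1/50+o(1)$, which is again a contradiction.

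We have shown that

$$G_p(k\log16,\varepsilon)\ge ck\log k,\qquad G_p^*(Ck\log\log k,\varepsilon)\ge ck\log k,$$

for all large ninth powers $k$ and all large cubes $k$, respectively. Consecutive such values have bounded ratio, and both costs are nondecreasing in $K$. The theorem follows. $\square$

### A.3 Proof of Theorem 3

Let $T_r$ be the noise operator on the uniform cube. It multiplies the Fourier component of degree $j$ by $r^j$. We use two classical results.

- **Hypercontractivity [17].** On a product of uniform bits and standard Gaussian variables, $\|f\|_3^2\le\sum_j2^j\|f^{=j}\|_2^2$, where $f^{=j}$ is the Fourier–Hermite component of total degree $j$.
- **Entropy contraction [1].** For $f\ge0$ on the cube and $0\le r\le1$, we have $\operatorname{Ent}(T_rf)\le r^2\operatorname{Ent}(f)$, where $\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$.

The next lemma uses the idea in [6] of revealing a random set of coordinates.

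**Lemma 5.** *Let $x$ be uniform on a cube and independent of $Z$. Suppose that $0\le f(x,Z)\le A$, $\mathbb Ef\le2$ and $\log A\ge1$. For $0\le r_0\le r_1<1$, with the noise operators acting on $x$,*

$$\|T_{r_1}f-T_{r_0}f\|_1\le4\,\frac{r_1-r_0}{1-r_0}\sqrt{\log A}.$$

*Proof.* Put $s=(r_1-r_0)/(1-r_0)$. On one coordinate,

$$T_{r_1}=r_0\,\mathrm{Id}+(1-r_0)T_s,\qquad T_{r_0}=r_0\,\mathrm{Id}+(1-r_0)T_0.$$

Hence $T_{r_1}f-T_{r_0}f$ is an average of functions $T_s^Sf-T_0^Sf$, where the superscript restricts the operator to a set $S$ of coordinates.

Fix $S$, $Z$ and the coordinates outside $S$, and let $g$ be the resulting function. Pinsker's inequality and entropy contraction give

$$\|T_sg-\mathbb Eg\|_1\le s\sqrt{2\,\mathbb Eg\,\operatorname{Ent}(g)}.$$

Moreover, $\operatorname{Ent}(g)\le\mathbb Eg\log A+1$. Averaging over the fixed variables and using Cauchy–Schwarz gives the bound $s\sqrt{4(2\log A+1)}\le4s\sqrt{\log A}$. $\square$

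*Proof of Theorem 3.* Fix an integer $N\ge2$. Let $m$ be a large integer and put $n=2000Nm$. Inputs are $x\in\{\pm1\}^n$, and targets are $c\in\{0,1\}^n$. Define

$$u(x,c)=|\{t:c_t=1,\ x_t=-1\}|.$$

The set $\mathcal E_c$ contains $(x,+1)$ if $u(x,c)\le m/200$, and contains $(x,-1)$ if $u(x,c)\ge100m$.

**The exponential model.** Use the comparison decoder with $I_x=\{t:x_t=-1\}$ and $m$ unshifted reference coordinates. The parameter of target $c$ is $w_t=(6/m)(1-c_t)$. Its cost is at most $12000N$.

The set $I_x$ contains $u=u(x,c)$ unshifted coordinates. A negative example therefore has error at most $m/(m+u)<0.01$. An error on a positive example requires that one of these $u$ coordinates fall below the reference minimum, or that the reference minimum exceed $6/m$. Its probability is at most $u/m+e^{-6}<0.01$.

**The Gaussian model.** Fix $G>G_p^*(12000N,\varepsilon)$, which is finite by Theorem 1. For every $m$, the definition of $G_p^*$ and Lemma 3 give a Gaussian model and, for each $c$, a mixture of laws $\mathcal N(v)$ with $\|v\|^2\le2G$. This mixture has error at most $0.3$ on every example in $\mathcal E_c$.

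Let $L_c(Z)$ be its density relative to $\mathcal N(0)$. By convexity of the KL divergence,

$$\mathbb E_{Z\sim\mathcal N(0)}[L_c\log L_c]\le G.\tag{9}$$

Consider multilinear polynomials $F(z)=\sum_SF_S\prod_{t\in S}z_t$ whose coefficients are functions of $Z$. Give them the Hilbert norm

$$\|F\|_*^2=\sum_S2^{-|S|}\sum_j2^j\|F_S^{=j}\|_2^2.$$

For uniform $x$ and independent $Z\sim\mathcal N(0)$, hypercontractivity gives

$$\|F(x/2)\|_3\le\|F\|_*.\tag{10}$$

The degree-$j$ component of the likelihood ratio of $\mathcal N(v)$ has squared norm $\|v\|^{2j}/j!$. Hence $\|L_c\|_*\le R:=e^{2G}$. Set

$$\eta=1/25,\qquad \tau=\frac{\eta^3}{2R^2},\qquad \log A=\frac{G+1}{\eta}.$$

These numbers do not depend on $m$.

**Setting aside influential coordinates.** Draw the $c_t$ independently with $\mathbb P[c_t=1]=1/10$. Let $\phi(1)=3$ and $\phi(0)=-1/3$. Then $\phi(c_t)$ has mean $0$, variance $1$, and third absolute moment below $3$.

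For each prefix $s\in\{0,1\}^t$, we define a polynomial $F_s$ in $z_{t+1},\dots,z_n$ by backward induction. Start with $F_c=L_c$. For $s\in\{0,1\}^{t-1}$, write uniquely

$$F_{sc_t}=M_s+\phi(c_t)\Delta_s.$$

Call $s$ *light* if $\|\Delta_s\|_*\le\tau$, and *heavy* otherwise. Put

$$F_s=\begin{cases}M_s+z_t\Delta_s&\text{if }s\text{ is light},\\ M_s&\text{if }s\text{ is heavy}.\end{cases}$$

Given $c$, call position $t$ light or heavy according to its prefix $c_{<t}$.

We have $\mathbb E_{c_t}\|F_{sc_t}\|_*^2=\|M_s\|_*^2+\|\Delta_s\|_*^2$ and $\|F_s\|_*^2\le\|M_s\|_*^2+\frac12\|\Delta_s\|_*^2$. Telescoping gives

$$\sum_t\mathbb E\|\Delta_{c_{<t}}\|_*^2\le2R^2.\tag{11}$$

In particular, the expected number of heavy positions is at most $2R^2/\tau^2$. Unwinding the recursion shows that $F=F_\emptyset$ satisfies

$$F(z)=\mathbb E_c\Big[L_c\prod_{t\text{ light}}\big(1+z_t\phi(c_t)\big)\Big].\tag{12}$$

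**Two distributions that the decoder distinguishes.** Let $\rho_+=1/3$ and $\rho_-=(1-2/N)/3$. Define a law $P_y$ of $(x,Z)$ as follows. Draw $c$, and then draw $Z$ from the mixture with density $L_c$. Conditionally on $c$, draw the bits $x_t$ independently of each other and of $Z$. They are uniform at heavy positions. At light positions, the value $x_t$ has probability

$$\tfrac12\big(1+\rho_yx_t\phi(c_t)\big).$$

By (12), $P_y$ has density $F(\rho_yx)$ relative to the product of the uniform law and $\mathcal N(0)$.

If the light rule were used at every position, $u(x,c)$ would be zero for $y=+1$. For $y=-1$, it would be binomial with mean $n/(10N)=200m$. Under the natural coupling, the actual value differs from this by at most the number of heavy positions, whose expectation is bounded independently of $m$.

Therefore $(x,y)\in\mathcal E_c$ with probability $1-o(1)$ as $m\to\infty$. The decoder at input $x$ and perturbed parameter $Z$ errs with probability at most $0.3+o(1)$ under each $P_y$. Consequently,

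$$\mathrm{TV}(P_+,P_-)\ge0.4-o(1).\tag{13}$$

**The invariance step.** The polynomial $F(\rho x)$ is a density for $\rho\le1/3$, and $\rho_+$ is the endpoint of this range. We show that it is still close to a bounded nonnegative function at $\rho=1/2$.

Let $\Psi$ be the convolution of $\operatorname{dist}(\cdot,[0,A])$ with a centered normal density of variance $\eta^2$. It is convex and satisfies

$$\operatorname{dist}(\cdot,[0,A])\le\Psi\le\operatorname{dist}(\cdot,[0,A])+\eta,\qquad |\Psi'''|\le\eta^{-2}.$$

For real $a,d$ and a uniform sign $x_t$, Taylor's theorem gives

$$\mathbb E\Psi(a+x_td/2)-\mathbb E\Psi(a+\phi(c_t)d)\le-\tfrac38\Psi''(a)d^2+\big(\tfrac1{48}+\tfrac12\big)\eta^{-2}|d|^3\le\eta^{-2}|d|^3.$$

Jensen's inequality gives $\Psi(a)\le\mathbb E\Psi(a+\phi(c_t)d)$.

Let $H_t=\mathbb E\Psi(F_{c_{\le t}}(x/2))$, where now $c$, uniform $x$ and $Z\sim\mathcal N(0)$ are independent. Apply the first inequality at light prefixes and the second at heavy ones. By (10),

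$$H_{t-1}-H_t\le\eta^{-2}\tau\,\mathbb E\|\Delta_{c_{<t}}\|_*^2.$$

By (11), these differences sum to at most $\eta$. By (9),

$$H_n\le\eta+\mathbb E(L_c-A)_+\le\eta+\frac{G+1}{\log A}=2\eta.$$

Thus $H_0\le3\eta$. Let $f$ be $F(x/2)$ clipped to $[0,A]$. Then $\|f-F(x/2)\|_1\le3\eta$. Since $\mathbb EF(x/2)=1$, we also have $\mathbb Ef\le2$.

**Conclusion.** The density $F(\rho_yx)$ is obtained by applying $T_{2\rho_y}$ to $F(x/2)$, and noise operators contract $L^1$. Moreover,

$$\frac{2\rho_+-2\rho_-}{1-2\rho_-}\le\frac4N.$$

Lemma 5 gives

$$\mathrm{TV}(P_+,P_-)\le3\eta+\frac8N\sqrt{\log A}=0.12+\frac{40\sqrt{G+1}}N.$$

Comparing with (13) and letting $m\to\infty$, we obtain $\sqrt{G+1}\ge0.007N$. Taking $N=\lfloor K/12000\rfloor$ proves the theorem. $\square$

### A.4 Proof of Claim 1

Put $W=1+V$. For $0<\delta\le1/2$, convexity gives

$$V(z+t)\le V((1+2\delta)z)+\delta V(t/\delta),\qquad V((1+2\delta)z)\le V(z)+2\delta V(2z).$$

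Choosing $\delta$ small and applying the growth condition yields

$$V(z+t)\le\tfrac54V(z)+CW(t).\tag{14}$$

Take $\nu=e^{-3V/2}$ and $b=C'W$ for a large constant $C'$. Since $e^{-V}$ is integrable and $V$ is convex, $V$ grows at least linearly. This gives the lower bound on $b$ and $\int p^2/\nu<\infty$. The doubling of $b$ is the growth condition, and part 1 follows from (14).

Almost everywhere, $|V'(z)|\le V(|z|+1)\le CW(z)$. For $|s|\le1$, (14) therefore gives

$$\int\frac{p'(z-s)^2}{\nu(z)}\,dz\le C\int W^2e^{-V/8}<\infty.$$

Writing $p_t-p$ as an integral of $p'$ and applying Cauchy–Schwarz proves part 2.

Pinsker's inequality, applied to the event $\{z>0\}$, gives $\kappa(t)\ge c\min(t^2,1)$. By symmetry and Jensen's inequality,

$$\kappa(t)=\mathbb EV(\xi+t)-\mathbb EV(\xi)\ge V(t)-C.$$

Together these prove part 3. $\square$

### A.5 Proof of Claim 2

Take $\nu=p$ and $b(t)=C'\log(2+|t|)$ for a large constant $C'$. Part 1 follows from

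$$1+(z-t)^2\le2(1+z^2)(1+t^2).$$

The same inequality gives $p_s\le Cp$ for $|s|\le1$. Since $|p'|\le ap$, we obtain $|p_t-p|\le C|t|p$ for $|t|\le1$, which proves part 2.

The inequality also gives

$$\kappa(t)=a\,\mathbb E\log\frac{1+(\xi+t)^2}{1+\xi^2}\ge a\log(1+t^2)-a\log2-2a\,\mathbb E\log(1+\xi^2).$$

The last expectation is finite. Pinsker's inequality again gives $\kappa(t)\ge c\min(t^2,1)$, and part 3 follows. $\square$

### A.6 Proof of Claim 3

Part 1 of Assumption 2 gives $\nu(\cdot-t)\le e^{b(t)}p$. Hence

$$\kappa(t)\le\log\int p_t^2/p\le b(t)+\log\int p^2/\nu<\infty.\tag{15}$$

Choose $t_0$ with $\mathbb P[|\xi|\ge t_0]\le0.01$. Let the inputs be $x\in[k]$, with $\Phi(x,y)=ye_x$ for $y=\pm1$. For $c\in\{\pm1\}^k$, the parameter $t_0c$ has cost $O(k)$ and error at most $0.01$ on every example $(x,c_x)$.

Suppose that Gaussian parameters $v_c$ of cost at most $G$ have error at most $0.3$ for uniform $x$. Draw $c$ uniformly and $Z\sim\mathcal N(v_c)$. Independence of the bits and Fano's inequality give

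$$G\ge I(c;Z)\ge\sum_xI(c_x;Z)\ge k\big(\log2-H(0.3)\big),$$

where $H$ is the binary entropy in nats. Take $k$ proportional to $K$. $\square$

### A.7 Proof of Claim 4

Use $\Phi(x,y)=yx/\sqrt N$. Under Cauchy noise, $x\cdot\xi$ is Cauchy with scale $N$. The parameter $100Ne_j$ thus has error at most $0.01$, and its cost is $O(\log N)$ by (15). Under Laplace noise, $x\cdot\xi$ has variance $2N$. The parameter $20\sqrt Ne_j$ has error at most $0.01$ by Chebyshev's inequality, and its cost is at most $20\sqrt N$.

In a Gaussian model without latent variables, the prediction at $x$ is either constant or the sign of $\langle u_x,v+\xi\rangle$ for a unit vector $u_x$. In the second case its mean is $g(\langle u_x,v\rangle)$, where $g(s)=\operatorname{erf}(s/\sqrt2)$ is $1$-Lipschitz and $g(0)=0$.

Suppose that $v_j$ has error at most $0.3$ on $D_j$ and $\|v_j\|\le B$ for every $j$. Average the correlation between prediction and label over $j$. The Rademacher contraction inequality [9] then gives

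$$0.4\le\frac1N\,\mathbb E_x\sup_{\|u\|\le1}\sum_jx_j\,g(\langle u,v_j\rangle)+\frac1N\,\mathbb E_x\Big|\sum_jx_j\Big|\le\frac1N\,\mathbb E_x\Big\|\sum_jx_jv_j\Big\|+\frac1{\sqrt N}\le\frac{B+1}{\sqrt N}.$$

Hence $B^2=\Omega(N)$. $\square$
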